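\documentclass[sigconf,nonacm]{acmart}

\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{xspace}
\newcommand{\system}{\textit{Odin}\xspace}
\newcommand{\tdm}{\tau^{\mathrm{DM}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}

\title{Odin Revisited: A Short Proof of the SLA Decomposition Guarantee via Bessel's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A 5G/6G network slice must meet one end-to-end (E2E) Service Level Agreement (SLA) with resources held by several domains. Cheng et al.\ bounded the regret and the hard constraint violation of \system, a Bayesian Optimization algorithm that learns how to divide such an SLA. Their proof imports its two main estimates: a confidence bound, and a bound on the sum of posterior standard deviations. We give a short proof of the whole theorem, these estimates included, for the unmodified algorithm. Once an orthogonal coordinate is added for each observation, the past prediction errors and the error at a test point become components of a single vector along orthogonal directions. Bessel's inequality then bounds the test error in terms of a product of scalar likelihood ratios, and the lengths of the same directions give the information gain. The proof needs no covariance operator, matrix inversion lemma, bias--noise decomposition, or multivariate Gaussian integral.
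\end{abstract}

\maketitle

\section{Introduction}
Traffic in a 5G/6G network slice crosses the access, transport, and core domains, each of which manages its own resources. The Service Level Agreement (SLA) of the slice concerns the end-to-end (E2E) path, so an orchestrator has to turn it into one target per domain.

\noindent\textbf{The guarantee for SLA decomposition:}
Cheng et al.~\cite{odin} treat this task as constrained Bayesian Optimization (BO). Their algorithm, \system, fits Gaussian Process (GP) models to the latency and the cost of every domain and acts on lower confidence bounds. Their main theorem bounds both the excess cost and the accumulated SLA violation. Its proof is brief because the substantial steps are quoted from \cite{xu,cg}. Our goal is to simplify the complete argument, starting from the definitions.

\subsection{Challenges}
\textbf{Adaptive decisions:}
Each target depends on earlier noise, so tail bounds for a fixed design do not apply. Under adaptive sampling the normalized estimation error can grow with the information gain, even at one prespecified point~\cite{lattimore,hu}.

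\noindent\textbf{Prescribed confidence widths:}
The widths are part of the algorithm. A concentration argument that loses a constant factor would prove a theorem about a different algorithm, even though the final bounds are stated in $O(\cdot)$ form.

\subsection{Contributions}
\textbf{One orthogonalization for both estimates:}
All the linear algebra is done by a single Gram--Schmidt process (Lemma~\ref{lem:bessel}), applied directly to the formulas that the algorithm evaluates. Bessel's inequality handles bias and noise together, and the quantity it leaves is, up to the information gain, a multiple of a log-likelihood ratio.

\noindent\textbf{A complete proof at full strength:}
Theorem~\ref{thm:main} gives the bounds of \cite{odin} with the same widths and failure probability, and with explicit constants. No result on bandits or self-normalized processes is invoked. The contribution is the shorter route: the intermediate inequalities are known, and Sec.~\ref{sec:related} credits them. Sec.~\ref{sec:compare} lists the steps of earlier proofs that are no longer needed.

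\section{Background and Related Work}
\subsection{Optimistic Black-Box Optimization}
An optimistic algorithm replaces each unknown function by the most favorable value that the data still allow. Its analysis has three parts. The confidence intervals are valid, the loss in a round is at most the length of the interval at the chosen point, and these lengths have a small sum. Nearly all of the difficulty lies in the first part.

\subsection{Related Work}
\label{sec:related}
\textbf{Bayesian Optimization:}
Srinivas et al.~\cite{srinivas} carried out this program for GP models and bounded the sum of variances by the information gain. Xu et al.~\cite{xu} applied optimism to the constraints as well, and \cite{odin} adapts their method to sums over domains. Our summation and optimism steps follow these papers.

\noindent\textbf{Confidence bounds:}
The usual bounds \cite{aps,ay,cg} rest on the method of mixtures~\cite{robbins} and Ville's inequality~\cite{ville}. Whitehouse et al.~\cite{whitehouse} simplified the passage to infinite dimension. The shortest earlier argument we know is that of Maran and Szepesv\'ari~\cite[Lemma~C.2]{maran}, who mix over one scalar Gaussian per round. We use this device too, in the form of ratios of predictive densities, as in the sequential likelihood mixing of Kirschner et al.~\cite{kirschner}. The radius that we reach in Eq.~\eqref{eq:radius} was obtained by Flynn and Reeb~\cite{flynn}.

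\noindent\textbf{Deterministic error bounds:}
Bounding interpolation error by orthogonal projection goes back to Golomb and Weinberger~\cite{golomb}. It is also classical to treat regression as interpolation with white noise added to the kernel (see \cite{kanagawa}), and to view prediction errors as a Gram--Schmidt process~\cite{kailath}. For distinct inputs, Lahr et al.~\cite[Lemma~1]{lahr} prove a batch form of Eq.~\eqref{eq:bessel}, and the identity of Zhdanov and Kalnishkan~\cite{zhdanov} converts it to the sequential form. We obtain the sequential form in one step by orthogonalizing the test point along with the observations.

\section{System Model and Problem Formulation}
\subsection{Problem Formulation}
We use the model of \cite{odin}. A decomposition is a vector $x=(x^1,\dots,x^D)\in(\mathbb{R}_+)^D$. Given the target $x^i$, domain $i$ delivers latency $f^i(x^i)$ at cost $g^i(x^i)$. Write
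\[
F(x):=\sum_{i=1}^D f^i(x^i),\qquad G(x):=\sum_{i=1}^D g^i(x^i).
\]
For an E2E target $L$, the orchestrator wishes to solve
\begin{equation}\label{eq:opt}
\min_x\; G(x)\quad\text{s.t.}\quad F(x)\le L.
\end{equation}

\begin{assumption}\label{as:feas}
Problem~\eqref{eq:opt} is feasible, and $x_*$ denotes an optimal solution.
\end{assumption}

\begin{assumption}\label{as:rkhs}
All $f^i$ and $g^i$ belong to the reproducing kernel Hilbert space $\mathcal{H}_k$ of a positive semi-definite kernel $k$, with $\|f^i\|\le B^{i,f}$ and $\|g^i\|\le B^{i,g}$.
\end{assumption}

\subsection{Formulation for Online Learning}
A decision is made every $\tdm\ge1$ units of time, so a window of length $T$ contains $N=T/\tdm$ decisions $x_1,\dots,x_N$. Regret and hard constraint violation are\footnote{In \cite{odin}, $V(T)$ is defined as $\tdm$ times the $N$-round violation of $L$, and this is the quantity bounded there. The expanded formula displayed next to that definition has $F(x_*)$ in place of $L$, which we read as a misprint.}
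\begin{align*}
R(T)&:=\tdm\sum_{t=1}^N\bigl(G(x_t)-G(x_*)\bigr),\\
V(T)&:=\tdm\sum_{t=1}^N\bigl(F(x_t)-L\bigr)^+.
\end{align*}

\noindent\textbf{Sampling heterogeneity:}
In round $t$, domain $i$ reports $n^i=\tdm/\tau^i$ noisy values of $f^i(x_t^i)$ and as many of $g^i(x_t^i)$, where $\tau^i$ is its querying epoch. The noise terms are independent of one another and of the past. Each satisfies $\mathbb{E}e^{\theta\epsilon}\le e^{\theta^2R^2/2}$ for all $\theta\in\mathbb{R}$, with $R=R^{i,f}$ or $R=R^{i,g}$ respectively.

\section{Gaussian Process Surrogate Model}
\subsection{Learning One Unknown Function}
Let $h$ be any one of the $2D$ functions $f^i,g^i$. We drop the superscripts $(i,f)$ and $(i,g)$ while $h$ is fixed. Let $z_s:=x_s^i$ be its input in round $s$, and let $y_s=h(z_s)+\eta_s$ be the average of that round's reports. Write $\mathbb{E}_s$ for expectation given everything up to and including the choice of $x_s$. Multiplying $n^i$ moment generating functions gives
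\begin{equation}\label{eq:subg}
\mathbb{E}_s\, e^{\theta\eta_s-\theta^2\rho^2/2}\le1\quad(\theta\in\mathbb{R}),\qquad \rho:=R/\sqrt{n^i}.
\end{equation}

Put $K_t=[k(z_j,z_s)]_{j,s\le t}$, $k_t(z)=[k(z_s,z)]_{s\le t}$, and $Y_t=[y_s]_{s\le t}$. The posterior mean and variance after $t$ rounds are
\begin{align}
\mu_t(z)&:=k_t(z)^\top(K_t+\lambda I_t)^{-1}Y_t,\label{eq:mean}\\
\sigma_t(z)^2&:=k(z,z)-k_t(z)^\top(K_t+\lambda I_t)^{-1}k_t(z),\label{eq:var}
\end{align}
with $\mu_0=0$ and $\sigma_0(z)^2=k(z,z)$. The information gain is
\[
\gamma_t:=\sup_{z_1,\dots,z_t}\tfrac12\ln\det(I_t+\lambda^{-1}K_t),
\]
where, as usual, inputs may repeat. Let $\kappa:=\sup_z k(z,z)$. We may suppose $0<\kappa<\infty$, since otherwise either all functions vanish or $\gamma_1=\frac12\ln(1+\kappa/\lambda)$ is infinite.

\begin{remark}
No value of $\lambda$ is stated in \cite{odin}. Its widths originate in \cite{cg}, where $\lambda=1+2/N$. We allow every $\lambda\ge1$, and Remark~\ref{rem:lambda} shows that these widths fail for every $\lambda<1$.
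\end{remark}

\subsection{An Error Bound from Bessel's Inequality}
Define the scalars
\[
v_s:=1+\frac{\sigma_{s-1}(z_s)^2}{\lambda},\qquad
\Delta_s:=\eta_s^2-\frac{(y_s-\mu_{s-1}(z_s))^2}{v_s}.
\]
The following lemma is deterministic, so it does not matter how the inputs were chosen.

\begin{lemma}[Orthogonalization]\label{lem:bessel}
For all $t\ge0$ and all $z$,
\begin{gather}
(h(z)-\mu_t(z))^2\le\sigma_t(z)^2\Bigl(\|h\|^2+\frac1\lambda\sum_{s\le t}\Delta_s\Bigr),\label{eq:bessel}\\
\sum_{s\le t}\ln v_s=\ln\det(I_t+\lambda^{-1}K_t)\le2\gamma_t.\label{eq:det}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
Enlarge $\mathcal{H}_k$ by vectors $e_1,\dots,e_t$ of squared length $\lambda$, orthogonal to $\mathcal{H}_k$ and to one another. Put
\[
a_s:=k(z_s,\cdot)+e_s,\qquad u:=h+\frac1\lambda\sum_{s\le t}\eta_se_s.
\]
The $a_s$ have Gram matrix $K_t+\lambda I_t$, and $\ip{u}{a_s}=y_s$. For $0\le s\le t$, let
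\[
r_s(z):=k(z,\cdot)-\sum_{j\le s}w_ja_j,\qquad w:=(K_s+\lambda I_s)^{-1}k_s(z).
\]
This choice of $w$ makes $r_s(z)$ orthogonal to $a_1,\dots,a_s$, so Eqs.~\eqref{eq:mean} and~\eqref{eq:var} read
\begin{gather*}
\ip{u}{r_s(z)}=h(z)-\mu_s(z),\\
\|r_s(z)\|^2=\ip{k(z,\cdot)}{r_s(z)}=\sigma_s(z)^2.
\end{gather*}
The vector $b_s:=r_{s-1}(z_s)+e_s$ is orthogonal to $a_1,\dots,a_{s-1}$ and differs from $a_s$ by a linear combination of them. Thus $b_1,\dots,b_t$ is the Gram--Schmidt orthogonalization of $a_1,\dots,a_t$, and
\[
\ip{u}{b_s}=y_s-\mu_{s-1}(z_s),\qquad\|b_s\|^2=\lambda v_s.
\]
Orthogonalization preserves the Gram determinant, which gives Eq.~\eqref{eq:det}. Bessel's inequality for $u$ and the pairwise orthogonal vectors $b_1,\dots,b_t,r_t(z)$ is
\[
\sum_{s\le t}\frac{(y_s-\mu_{s-1}(z_s))^2}{\lambda v_s}+\frac{(h(z)-\mu_t(z))^2}{\sigma_t(z)^2}\le\|h\|^2+\sum_{s\le t}\frac{\eta_s^2}{\lambda},
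\]
which is Eq.~\eqref{eq:bessel}. (If $\sigma_t(z)=0$, then $r_t(z)=0$ and both sides of Eq.~\eqref{eq:bessel} vanish.)
\end{proof}

Since $v_s\ge1$, Eq.~\eqref{eq:det} also shows that $\gamma_t$ is nondecreasing.

\section{Algorithm and Theoretical Analysis}
\subsection{Algorithm Overview}
For each of the $2D$ functions, with its own $B$ and $\rho$, \system uses the width
\[
\beta_t:=B+\rho\sqrt{2\bigl(\gamma_t+1+\ln(2D/\delta)\bigr)}.
\]
The optimistic E2E latency in round $t$ is
\[
\underline{F}_t(x):=\sum_{i=1}^D\Bigl(\mu^{i,f}_{t-1}(x^i)-\beta^{i,f}_t\sigma^{i,f}_{t-1}(x^i)\Bigr),
\]
and $\underline{G}_t$ is defined in the same way with $g$ in place of $f$. Algorithm~\ref{alg:odin} restates the method, with each model indexed by the number of rounds it has seen.

\begin{algorithm}[t]
\caption{\system (Cheng et al.~\cite{odin})}\label{alg:odin}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,N$}
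\STATE Choose $x_t$ minimizing $\underline{G}_t(x)$ subject to $\underline{F}_t(x)\le L$
\STATE Apply $x_t$, and average the reports for each function
\STATE Recompute the $2D$ models from Eqs.~\eqref{eq:mean} and~\eqref{eq:var}
\ENDFOR
\end{algorithmic}
\end{algorithm}

As in \cite{odin}, Line~2 is assumed to return a (measurably chosen) minimizer whenever its constraint can be met. To define the process on all outcomes, let $x_t$ be a fixed point otherwise. Theorem~\ref{thm:main} shows that this default is not used on the event of interest.

\subsection{Theoretical Analysis}
We begin with concentration. By Lemma~\ref{lem:bessel}, only the scalar sum $\sum_s\Delta_s$ has to be controlled.

\begin{lemma}[Concentration]\label{lem:conc}
Fix one of the functions $h$. With probability at least $1-\delta/(2D)$, we have $|h(z)-\mu_t(z)|\le\beta_t\sigma_t(z)$ for all $0\le t\le N$ and all $z$.
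\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
If $\rho=0$, then $\Delta_s\le0$ almost surely and Eq.~\eqref{eq:bessel} suffices. Otherwise let $p_{m,v}$ be the density of $\mathcal{N}(m,\rho^2v)$, and consider the likelihood ratio
\[
Z_s:=\frac{p_{\mu_{s-1}(z_s),\,v_s}(y_s)}{p_{h(z_s),\,1}(y_s)}=\frac{e^{\Delta_s/(2\rho^2)}}{\sqrt{v_s}}.
\]
With $\theta=(m-h(z_s))/\rho^2$, Eq.~\eqref{eq:subg} says exactly that
\[
\mathbb{E}_s\,\frac{p_{m,1}(y_s)}{p_{h(z_s),1}(y_s)}\le1\qquad\text{for every }m\in\mathbb{R}.
\]
Variances of independent Gaussians add, so the numerator of $Z_s$ is the average of $p_{m,1}(y_s)$ over $m\sim\mathcal{N}(\mu_{s-1}(z_s),\rho^2(v_s-1))$. This law is determined once $x_s$ is chosen. Hence $\mathbb{E}_sZ_s\le1$ by Tonelli's theorem.

The product $Z_1\cdots Z_t$, stopped when it first exceeds $2D/\delta$, therefore has mean at most $1$ at time $N$. By Markov's inequality, with probability at least $1-\delta/(2D)$ it stays at most $2D/\delta$ for all $t\le N$. On this event, taking logarithms and using Eq.~\eqref{eq:det} gives $\sum_{s\le t}\Delta_s\le2\rho^2(\gamma_t+\ln(2D/\delta))$. Now Eq.~\eqref{eq:bessel} yields
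\begin{equation}\label{eq:radius}
|h(z)-\mu_t(z)|\le\sigma_t(z)\sqrt{B^2+\frac{2\rho^2}{\lambda}\Bigl(\gamma_t+\ln\frac{2D}{\delta}\Bigr)},
\end{equation}
and the square root is at most $\beta_t$ because $\lambda\ge1$.
\end{proof}

The second estimate comes from the lengths of the same orthogonal vectors.

\begin{lemma}[Cumulative Deviation]\label{lem:sum}
For any inputs,
\[
\sum_{t=1}^N\sigma_{t-1}(z_t)\le\sqrt{2(\lambda+\kappa)N\gamma_N}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
We have $\lambda v_t\le\lambda+\kappa$ by Eq.~\eqref{eq:var}, so
\[
\sigma_{t-1}(z_t)^2=\lambda v_t(1-1/v_t)\le(\lambda+\kappa)\ln v_t.
\]
Sum over $t$ using Eq.~\eqref{eq:det}, and apply Cauchy--Schwarz.
\end{proof}

We can now state the main theorem of \cite{odin}, with its constants made explicit.

\begin{theorem}[Main Guarantee]\label{thm:main}
Let Assumptions~\ref{as:feas} and~\ref{as:rkhs} hold, and let $\lambda\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Line~2 of Algorithm~\ref{alg:odin} is feasible in every round, and
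\begin{align*}
R(T)&\le\sqrt{8(\lambda+\kappa)\,\tdm\,T\gamma_N}\;\sum_{i=1}^D\beta_N^{i,g},\\
V(T)&\le\sqrt{8(\lambda+\kappa)\,\tdm\,T\gamma_N}\;\sum_{i=1}^D\beta_N^{i,f},
\end{align*}
where $N=T/\tdm$. In particular,
\begin{align*}
R(T)&=O\Biggl(\tdm\sqrt{T\gamma_N}\sum_{i=1}^D\biggl(B^{i,g}+\frac{R^{i,g}\sqrt{\gamma_N}}{\sqrt{\tdm/\tau^i}}\biggr)\Biggr),\\
V(T)&=O\Biggl(\tdm\sqrt{T\gamma_N}\sum_{i=1}^D\biggl(B^{i,f}+\frac{R^{i,f}\sqrt{\gamma_N}}{\sqrt{\tdm/\tau^i}}\biggr)\Biggr).
\end{align*}
As in \cite{odin}, $O(\cdot)$ suppresses $\lambda$, $\kappa$, and $\ln(2D/\delta)$.
\end{theorem}

\begin{remark}\label{rem:lambda}
For $0<\lambda<1$, Eq.~\eqref{eq:radius} shows that the proof goes through once $\rho$ is replaced by $\rho/\sqrt\lambda$ in $\beta_t$. Some change of widths is necessary. Take $D=1$, $k\equiv1$, $f^1\equiv1$, $L=B^{1,f}=R^{1,f}=1$, and one report per round with standard Gaussian noise. Then $\mu_t=\sum_{s\le t}y_s/(t+\lambda)$ and $\sigma_t^2=\lambda/(t+\lambda)$. So Line~2 is infeasible in round $t+1$ exactly when
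\[
\sum_{s\le t}\eta_s>\lambda+\beta_{t+1}\sqrt{\lambda(t+\lambda)}.
\]
Fix $t$ with $c:=\lambda(1+\lambda/t)<1$. As $\delta\to0$ we have $\beta_{t+1}^2\sim2\ln(1/\delta)$, so this event has probability $\delta^{c+o(1)}>\delta$. On it, the algorithm of \cite{odin} has no decision to return.
\end{remark}

\begin{remark}
The lemmas treat one function at a time. Distinct kernels therefore only move $\kappa$ and $\gamma_N$ inside the sums over $i$. If the models receive an initial sample before round~$1$, then $x_t$ is based on $t$ observations and Lemma~\ref{lem:conc} still justifies the width $\beta_t$. Lemma~\ref{lem:sum} then holds with $\gamma_{N+1}\le\gamma_N+\gamma_1\le2\gamma_N$ in place of $\gamma_N$, which costs at most a factor $\sqrt2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By a union bound, the conclusion of Lemma~\ref{lem:conc} holds for all $2D$ functions with probability at least $1-\delta$. We work on this event. Since $\beta_{t-1}\le\beta_t\le\beta_N$, for all $t\le N$ and all $x$ we have
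\begin{equation}\label{eq:sandwich}
0\le F(x)-\underline{F}_t(x)\le2\sum_{i=1}^D\beta_N^{i,f}\sigma_{t-1}^{i,f}(x^i),
\end{equation}
and likewise for $G$. In particular $\underline{F}_t(x_*)\le F(x_*)\le L$, so $x_*$ is feasible in Line~2. The choice of $x_t$ then gives $\underline{F}_t(x_t)\le L$ and $\underline{G}_t(x_t)\le\underline{G}_t(x_*)\le G(x_*)$. Applying Eq.~\eqref{eq:sandwich} and its analogue for $G$ at $x_t$, we get
\begin{align*}
\bigl(F(x_t)-L\bigr)^+&\le2\sum_{i=1}^D\beta_N^{i,f}\sigma_{t-1}^{i,f}(x_t^i),\\
G(x_t)-G(x_*)&\le2\sum_{i=1}^D\beta_N^{i,g}\sigma_{t-1}^{i,g}(x_t^i).
\end{align*}
Summing over $t$ by Lemma~\ref{lem:sum} and multiplying by $\tdm$ gives the explicit bounds, because $\tdm\sqrt N=\sqrt{\tdm T}$. The $O(\cdot)$ forms follow from $\sqrt{\tdm}\le\tdm$ and $\gamma_N\ge\gamma_1>0$.
\end{proof}

\section{Comparison with Earlier Proofs}
\label{sec:compare}
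The proof in \cite{odin} can be completed with any proof of the confidence bound. We therefore compare with the simplest ones we know, and not only with the double mixture argument of \cite{cg} from which its widths originate.

\subsection{Baseline Proofs}
\noindent\textbf{Self-normalized route:}
These proofs introduce the operator $A_t=\lambda I+\sum_{s\le t}k(z_s,\cdot)\otimes k(z_s,\cdot)$ and the vector $S_t=\sum_{s\le t}\eta_sk(z_s,\cdot)$, and they bound $Q_t=\ip{S_t}{A_t^{-1}S_t}$. Reaching Lemma~\ref{lem:conc} in this way takes the following steps, besides the mixing and stopping arguments.
\begin{enumerate}
\item Relate $Q_t$ to a Gaussian mixture. In \cite{whitehouse} this uses the finite-dimensional mixture bound, a truncation, and a limit. In \cite{maran} it uses rank-one update formulas for the inverse and the determinant of $A_t$.
\item Rewrite the mean in Eq.~\eqref{eq:mean} in terms of $A_t^{-1}$.
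\item Rewrite the variance in Eq.~\eqref{eq:var} in terms of $A_t^{-1}$.
\item Split $h-\mu_t$ into a bias term and a noise term, and bound each by a multiple of $\sigma_t$.
\item Identify the determinant of $A_t/\lambda$ with that of $I_t+\lambda^{-1}K_t$.
\end{enumerate}

\noindent\textbf{Martingale mixture route:}
Flynn and Reeb~\cite{flynn} avoid the bias--noise split. They evaluate a $t$-dimensional Gaussian integral and rearrange the result into an ellipsoid defined by $A_t$. They then derive pointwise bounds by Lagrangian duality, and check that the data-dependent quadratic terms in the radius cancel.

\subsection{Steps Removed}
Lemma~\ref{lem:bessel} replaces all five steps of the first route, and the integral, ellipsoid, and duality computations of the second. The reason is that Eqs.~\eqref{eq:mean} and~\eqref{eq:var} already describe an orthogonal projection, so they need no translation into operator form. Bessel's inequality also delivers the error bound as a sum over rounds, so no update formula is required. Outside that lemma, the proof consists of a scalar Gaussian average, a stopping argument, Lemma~\ref{lem:sum}, and optimism. Each baseline needs a counterpart of all four.

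\section{Conclusion}
We have reproved the regret and constraint violation bounds of \system from the definitions, for the same algorithm and the same confidence widths. One orthogonalization yields both estimates that \cite{odin} imports, and a scalar likelihood ratio supplies the probability. The three lemmas make no use of the network model, so they can serve equally in the analysis of other optimistic kernel bandit algorithms.

\end{document}
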